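# Varying kernel density estimation on $\mathbb R_+$ without negative moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varying kernel density estimator of Mnatsakanov and Sarkisian has infinite Mean Integrated Squared Error (MISE) unless $\mathbf E(1/X)<\infty$. We show that deleting the smallest observation makes the MISE finite for every square integrable density $f$. If $f'$ is locally absolutely continuous and $x^2f''\in L_2$, their MISE expansion then holds with the same constants, with a truncated moment in place of $\mathbf E(1/X)$. Under the same condition we expand the Integrated Squared Error (ISE) of the original estimator. A data-driven version satisfies an oracle inequality for every square integrable density. With kernels of order $2r$ it attains the minimax rate on Mellin–Sobolev balls of smoothness $s\le 2r$, under any bound $F\le G$ on the distribution function such that $G(x)/x\in L_2$.

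*AMS subject classification:* primary 62G07; secondary 62G20, 62C20.

*Keywords:* Varying kernel density estimator; Mean Integrated Squared Error; Trimming; Oracle inequality; Minimax rate.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a cumulative distribution function (cdf) $F$ on $\mathbb R_+=(0,\infty)$ with density $f$. Mnatsakanov and Sarkisian (2012) introduced the varying kernel density estimator (vKDE)
$$\widehat f_\alpha(x)=\frac1n\sum_{i=1}^n\frac1{X_i}L_\alpha\Big(\frac x{X_i}\Big),\qquad L_\alpha(u)=\frac{(\alpha u)^{\alpha+1}e^{-\alpha u}}{\Gamma(\alpha+1)}.$$
Their Theorem 4.1 states that
$$\mathbf{MISE}\{\widehat f_\alpha\}\sim\frac{C_0\sqrt\alpha}{2n\sqrt\pi}+\frac{C_1}{4\alpha^2},\qquad C_0=\int_0^\infty\frac{f(x)}x\,dx,\quad C_1=\int_0^\infty\{x^2f''(x)\}^2dx,\tag{1.1}$$
provided that $f''$ is bounded and continuous and $C_0,C_1<\infty$. The assumption $C_0<\infty$ excludes every density with $f(0+)>0$, the exponential among them. When it fails, the MISE is infinite for all $n$ and $\alpha$.

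The same obstacle appears in later work. Brenner Miguel et al. (2021) obtain adaptive minimax rates on Mellin–Sobolev classes. They point out that their estimator needs $\mathbf E(1/X)<\infty$ for the unweighted risk, and they use a weighted risk instead. Another remedy is to change the kernel near the origin, as in Chen (2000) and Kakizawa and Igarashi (2017). This gives the rate $n^{-4/5}$ when $f$ is smooth in the ordinary sense up to the boundary; see also Ouimet (2026). Geenens (2021) derives $L_2$ rates for a different family of Mellin-type kernels, covering some unbounded densities.

We keep the kernel and the unweighted loss, and delete the smallest observation. We prove that (1.1) then holds under the single condition
$$f'\text{ is locally absolutely continuous on }\mathbb R_+\quad\text{and}\quad C_1<\infty,\tag{1.2}$$
with $C_0$ replaced by
$$C_{0,n}=\int_0^\infty\big[1-\{1-F(x)\}^{n-1}\big]\frac{f(x)}x\,dx .$$
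This quantity increases to $C_0$ and is $o(n)$ for every $f\in L_2$. Hence nothing is lost when $C_0<\infty$, while all gamma and Weibull densities with shape above $1/2$ are now covered. Under (1.2) we also expand the ISE of $\widehat f_\alpha$ itself. Finally, we show that the order of $C_{0,n}/n$ governs the minimax risk, and that the minimax rate can be reached with a data-driven $\alpha$.

Removing extreme terms to control a sum with infinite mean is a classical idea; see Mori (1976). For other work on unbounded densities under $L_2$ loss see Birgé (2014), and for the effect of tail conditions on minimax rates see Goldenshluger and Lepski (2014).

Section 2 gives the construction, and Section 3 studies the bias and the effect of the origin. The MISE and ISE expansions are proved in Section 4. Section 5 contains the oracle inequality and the minimax bounds, both of which hold up to constant factors.

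## 2. Preliminaries and assumptions

Throughout, $n\ge4$, $\alpha\ge1$ is real, and $f\in L_2=L_2(\mathbb R_+)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. By Lemma 3.1 below, (1.2) implies $f\in L_2$. The letters $c,C$ without subscripts denote positive constants that depend at most on the parameters $r$ and $s$ introduced below.

Let $\eta$ have the gamma density $L_\alpha(u)/u$, so that $\mathbf E\eta=1+1/\alpha$ and $\mathbf E\eta^{-1}=1$. Put $T_\alpha\phi(x)=\mathbf E\phi(x/\eta)$. Then $\mathbf E\widehat f_\alpha=T_\alpha f$. To obtain kernels of order $2r$, $r=1,2,\dots$, we use iterated twicing (Stuetzle and Mittal, 1979):
$$T_{\alpha,r}=I-(I-T_\alpha)^r,\qquad T_{\alpha,r}\phi=\int K_t\,\phi(t)\,dt,\qquad K_t(x)=\frac1tL_{\alpha,r}\Big(\frac xt\Big).$$
Here $L_{\alpha,r}(u)=\sum_{j=1}^r(-1)^{j-1}\binom rj\mathbf EL_\alpha(u/\Pi_{j-1})$, where $\Pi_j$ is a product of $j$ independent copies of $\eta$ and $\Pi_0=1$.

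With $X_{(1)}<\dots<X_{(n)}$ the ordered sample, the trimmed vKDE is
$$\widetilde f_{\alpha,r}=\frac1n\sum_{i=2}^nK_{X_{(i)}},\qquad \widetilde f_\alpha=\widetilde f_{\alpha,1}.$$
An observation at $x$ is kept with probability $1-\{1-F(x)\}^{n-1}$. Therefore
$$V=\frac1{n^2}\sum_{i=2}^n\frac1{X_{(i)}}\quad\text{satisfies}\quad \mathbf EV=\frac{C_{0,n}}n.\tag{2.1}$$

Write $Q(x,y)=\langle K_x,K_y\rangle$ and $B_{\alpha,r}=\int L_{\alpha,r}^2$, so that $\|K_t\|^2=B_{\alpha,r}/t$. For $r=1$,
$$B_\alpha:=B_{\alpha,1}=\frac{\Gamma(2\alpha+3)}{\alpha\,2^{2\alpha+3}\,\Gamma^2(\alpha+1)}\sim\frac{\sqrt\alpha}{2\sqrt\pi},\qquad\alpha\to\infty.$$
Since $\|\widehat f_\alpha\|^2\ge B_\alpha n^{-2}\sum_i1/X_i$, the MISE of $\widehat f_\alpha$ is infinite when $C_0=\infty$.

**Lemma 2.1.** *(a) $|K_t(x)|\le C\sqrt\alpha/\max(x,t)$ and $B_{\alpha,r}\le C\sqrt\alpha$. The integral operator with kernel $|K_t(x)|$ has norm at most $C$ on $L_2$.*

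*(b) If $g\ge0$, $J(g):=\int g^2(x)x^{-1}dx<\infty$ and $e\in L_2$, then*
$$\iint Q^2(x,y)g(x)g(y)\,dx\,dy\le C\sqrt\alpha\,J(g),\qquad \int\langle K_x,e\rangle^2g(x)\,dx\le C\{\sqrt\alpha\,J(g)\}^{1/2}\|e\|^2 .$$

**Proof.** (a) Maximizing $L_\alpha(u)$ and $uL_\alpha(u)$, and using $y^ye^{-y}/\Gamma(y)\le\sqrt{y/(2\pi)}$, gives $\max(1,u)L_\alpha(u)\le2\sqrt\alpha$. Since $\max(1,u)\le\max(1,u/\Pi_j)(1+\Pi_j)$ and $\mathbf E\Pi_j\le2^j$, we get $\max(1,u)|L_{\alpha,r}(u)|\le C\sqrt\alpha$. This is the first bound.

Next, $\int(1+1/u)\mathbf EL_\alpha(u/\Pi_{j-1})\,du=1+(\mathbf E\eta)^j$, so $\int(1+1/u)|L_{\alpha,r}|\,du\le C$. The bound on $B_{\alpha,r}$ follows. By Minkowski's inequality, the operator norm is at most $\int u^{-1/2}|L_{\alpha,r}|\,du\le C$.

(b) Bound one factor in each square by $|Q(x,y)|\le B_{\alpha,r}/\sqrt{xy}$ and by $|\langle K_x,e\rangle|\le(B_{\alpha,r}/x)^{1/2}\|e\|$, respectively. Then apply the operator bound in (a) to $g(x)/\sqrt x$. □

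## 3. Bias and the effect of the origin

For $z=1/2+i\xi$, the Mellin transform $\mathcal M\phi(z)=\int x^{z-1}\phi(x)\,dx$ is a unitary map from $L_2$ onto $L_2(\mathbb R,d\xi/2\pi)$. Define the Mellin–Sobolev norms by
$$|\phi|_s^2=\frac1{2\pi}\int|z|^{2s}|\mathcal M\phi(z)|^2d\xi,\qquad s\ge0.$$
The transform turns $x^k\,d^k/dx^k$ into multiplication by $(-1)^kz(z+1)\cdots(z+k-1)$. Thus $|\phi|_k$ is equivalent to $\|x^k\phi^{(k)}\|$ for integer $k$.

It turns $T_\alpha$ into multiplication by
$$\lambda_\alpha(z)=\mathbf E\eta^z=\frac{\Gamma(\alpha+1+z)}{\alpha^z\,\Gamma(\alpha+1)},\qquad|\lambda_\alpha(z)|\le\sqrt2 .$$
In particular, the adjoint satisfies $\|T_\alpha^*f-f\|=\|T_\alpha f-f\|$. Put $b_r(\alpha)=\|T_{\alpha,r}f-f\|$.

**Lemma 3.1.** *(a) If $0\le s\le2r$ and $|f|_s<\infty$, then $b_r(\alpha)\le C\alpha^{-s/2}|f|_s$. If moreover $s<2r$, then $b_r(\alpha)=o(\alpha^{-s/2})$. The function $b_1$ is continuous and positive.*

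*(b) A density satisfying (1.2) belongs to $L_2$ and has $0<|f|_2^2\le C_1$. For such a density, $\alpha(T_\alpha f-f)\to x^2f''/2$ in $L_2$ as $\alpha\to\infty$.*

**Proof.** The integral form of Taylor's remainder gives, for $y>0$,
$$|y^{-z}-1+z(y-1)|\le\tfrac43|z(z+1)|\,\{y^{-1/2}-1+\tfrac12(y-1)\}.$$
Put $y=1/\eta$ and take expectations. Since $\mathbf E\eta^{1/2}\le1+1/(2\alpha)$ and $|z+1|\le3|z|$,
$$|\lambda_\alpha(z)-1|\le2|z|^2/\alpha.\tag{3.1}$$
Hence $|1-\lambda_\alpha|^r\le C\min(1,|z|^2/\alpha)^r$. Plancherel's formula and dominated convergence give the bounds in (a) and the continuity of $b_1$. Positivity holds because $\lambda_\alpha$ is analytic and nonconstant, so that $\lambda_\alpha\ne1$ for almost every $\xi$.

For (b), note that $|z(z+1)|\ge3/4$, so some $f_0\in L_2$ solves $x^2f_0''=x^2f''$. The function $f-f_0$ is affine and lies in $L_1+L_2$, so it vanishes. Thus $f\in L_2$ and $|f|_2^2\le C_1$. Stirling's expansion gives $\alpha\{\lambda_\alpha(z)-1\}\to z(z+1)/2$ for each $z$, and (3.1) permits dominated convergence. □

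For a cdf $G$ on $\mathbb R_+$ and an integer $k\ge1$, let
$$\psi_k(a)=a\min(a,1/k),\qquad u_k(G)=\int_0^\infty\psi_k(G(x))\,x^{-2}dx,\qquad u_k=u_k(F).$$
Hardy's inequality gives $u_1\le4\|f\|^2$. Hence $u_1/n\le u_n\to0$, by dominated convergence.

By Fubini's theorem,
$$C_{0,n}=\int_0^\infty\Psi_n(F(x))\frac{dx}{x^2},\qquad\Psi_n(a)=\int_0^a\{1-(1-p)^{n-1}\}\,dp=a-\frac{1-(1-a)^n}n.\tag{3.2}$$
The function $1-(1-p)^{n-1}$ is concave and lies between $\frac14\min(1,np)$ and $\min(1,np)$. It follows that
$$u_n/8\le C_{0,n}/n\le u_n.\tag{3.3}$$

The remainder terms below are controlled by one weighted norm of $f$. Choose $q$ with $F(q)=1/n$, and set
$$w_n(x)=e^{-nF(x)/4}+\frac1n+\frac{I\{x>q\}}{n^2u_nx},\qquad m_n=\int f^2w_n,\qquad\Delta_n=\sqrt\alpha\,u_n+\alpha^{-2}.$$

**Lemma 3.2.** *We have $w_n\le3$ and $m_n\to0$. For every $\beta\ge1$,*
$$m_n\le C\sqrt\beta\,u_n+\int w_n\,(T_{\beta,r}f-f)^2.\tag{3.4}$$
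*If (1.2) holds and $\alpha=\alpha(n)\to\infty$, then $m_n=o(\Delta_n)$.*

**Proof.** First,
$$\frac1{nq}\le\int_q^\infty\frac{F(y)}{y^2}\,dy=\int_0^\infty\frac{f(t)\,dt}{\max(q,t)}\le nu_n.\tag{3.5}$$
So the third term of $w_n$ is at most $1$. It is also at most $1/(nu_1x)$. Thus $w_n\le3$, and $w_n\to0$ on $\{F>0\}$, which gives $m_n\to0$.

Let $w'$ be the sum of the first two terms of $w_n$. Substituting $p=F(x)$ gives $\int_0^yfw'\le5\min\{F(y),1/n\}$. Consequently
$$\iint\frac{f(x)w'(x)f(t)}{\max(x,t)}\,dx\,dt=\int_0^\infty\frac{F(y)}{y^2}\Big(\int_0^yfw'\Big)dy\le5u_n.$$
By (3.5), the same double integral with the third term of $w_n$ in place of $w'$ is at most $u_n$. Lemma 2.1(a) now yields
$$m_n=\langle fw_n,T_{\beta,r}f\rangle+\langle fw_n,f-T_{\beta,r}f\rangle\le C\sqrt\beta\,u_n+\frac{m_n}2+\frac12\int w_n(T_{\beta,r}f-f)^2,$$
which proves (3.4).

Under (1.2), take $r=1$ and $\beta=\varepsilon\alpha$ with $\varepsilon>0$ fixed. Since $f''=0$ almost everywhere on the interval $\{F=0\}$, we have $\int w_n(x^2f'')^2\to0$. By Lemma 3.1(b), the integral in (3.4) is then $o(\alpha^{-2})$. Hence $\limsup m_n/\Delta_n\le C\sqrt\varepsilon$, and $\varepsilon$ is arbitrary. □

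## 4. MISE of $\widetilde f_\alpha$ and ISE of $\widehat f_\alpha$

In this section $r=1$, so all kernels are nonnegative. Write $T=T_\alpha$, $b=b_1(\alpha)$ and $\widehat C_0=n^{-1}\sum_i1/X_i$. Recall that $T^*e(x)=\langle K_x,e\rangle$. Separating the diagonal terms of the ISE gives
$$Y:=\|\widehat f_\alpha-f\|^2-\frac{B_\alpha\widehat C_0}n=\frac1{n^2}\sum_{i\ne j}Q(X_i,X_j)-\frac2n\sum_iT^*f(X_i)+\|f\|^2.\tag{4.1}$$
The variable $Y$ is integrable, with $\mathbf EY=b^2-\|Tf\|^2/n$.

Put $R_n=\langle fw_n,T^*f\rangle+\langle fw_n,T^*Tf\rangle$. We have $\|T^*f-f\|=b$, $\|T^*Tf-f\|\le3b$, $\|fw_n\|^2\le3m_n$ and $w_n\ge1/n$. Therefore
$$|\mathbf EY-b^2|\le R_n\le2m_n+7b\sqrt{m_n}.\tag{4.2}$$

### 4.1. MISE rate of convergence

**Theorem 4.1.** *For every density $f\in L_2$, all $n\ge4$ and all $\alpha\ge1$,*
$$\mathbf{MISE}\{\widetilde f_\alpha\}\le C\Big\{\frac{C_{0,n}\sqrt\alpha}n+b_1^2(\alpha)\Big\}<\infty.\tag{4.3}$$
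*If (1.2) holds, then for every sequence $\alpha=\alpha(n)\to\infty$,*
$$\mathbf{MISE}\{\widetilde f_\alpha\}\sim\frac{C_{0,n}\sqrt\alpha}{2n\sqrt\pi}+\frac{C_1}{4\alpha^2}.\tag{4.4}$$
*In that case*
$$\inf_{\alpha\ge1}\mathbf{MISE}\{\widetilde f_\alpha\}\sim\frac54\Big(\frac{C_{0,n}}{2n\sqrt\pi}\Big)^{4/5}C_1^{1/5}\to0,\tag{4.5}$$
*and the infimum is attained asymptotically at $\alpha_n=(2\sqrt\pi\,C_1n/C_{0,n})^{2/5}$.*

**Proof.** We have $\|\widetilde f_\alpha-f\|^2=B_\alpha V+\widetilde Y$, where $\widetilde Y$ is the right side of (4.1) without the terms involving $X_{(1)}$. Since $(1-F)^{n-2}\le w_n$,
$$\mathbf E|Y-\widetilde Y|\le2\iint_{x<y}Q(x,y)\{1-F(x)\}^{n-2}f(x)f(y)\,dx\,dy+2\int(1-F)^{n-1}f\,T^*f\le2R_n.$$
Together with (2.1) and (4.2), this gives
$$\Big|\mathbf{MISE}\{\widetilde f_\alpha\}-\frac{B_\alpha C_{0,n}}n-b^2\Big|\le3R_n.\tag{4.6}$$
Now (4.3) follows from (4.2), (3.3), and (3.4) with $\beta=\alpha$.

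Suppose that (1.2) holds and $\alpha\to\infty$. Lemma 3.1 gives $b^2\sim C_1/(4\alpha^2)$ with $C_1>0$, and Lemma 3.2 then gives $R_n=o(\Delta_n)$. By (3.3), the right side of (4.4) has the exact order $\Delta_n$. This proves (4.4).

That right side is minimized at $\alpha_n\to\infty$, with the value in (4.5). Along any bounded sequence of $\alpha$'s, $R_n\to0$ while $b$ stays away from zero, so by (4.6) the MISE stays away from zero. Hence every asymptotically minimizing sequence tends to infinity, and (4.4) applies to it. □

### 4.2. ISE of the untrimmed estimator

When $C_0=\infty$, formula (1.1) still describes the loss of $\widehat f_\alpha$, with the sample moment $\widehat C_0$ in place of $C_0$. The proof applies the $U$-statistic approach of Hall (1984) after a truncation.

**Theorem 4.2.** *If (1.2) holds and $\alpha=\alpha(n)\to\infty$, then*
$$\mathbf E\Big|\,\|\widehat f_\alpha-f\|^2-\frac{B_\alpha\widehat C_0}n-\frac{C_1}{4\alpha^2}\Big|=o\Big(\frac{C_{0,n}\sqrt\alpha}n+\frac1{\alpha^2}\Big).$$

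**Proof.** Let $Y'$ be the right side of (4.1) without the terms involving an observation in $(0,q]$. On that interval $w_n\ge1/2$, so $\mathbf E|Y-Y'|\le4R_n$. By (4.2),
$$\mathbf E|Y-b^2|\le9R_n+(\mathbf{Var}\,Y')^{1/2}.$$
Since $R_n=o(\Delta_n)$ and $b^2\sim C_1/(4\alpha^2)$, it remains to show that $\mathbf{Var}\,Y'=o(\Delta_n^2)$.

Up to a constant, $Y'$ is the $U$-statistic with the bounded kernel
$$(1-1/n)\,Q(x,y)I\{x,y>q\}-T^*f(x)I\{x>q\}-T^*f(y)I\{y>q\}.$$
Put $g=fI_{(q,\infty)}$ and $e=(1-1/n)Tg-f$. Integrating the kernel against $f(y)\,dy$ gives $\langle K_x,e\rangle I\{x>q\}$ plus a constant. Centering in both variables removes the last two terms and does not increase the second moment of the first. Hoeffding's decomposition therefore gives
$$\mathbf{Var}\,Y'\le\frac4n\int\langle K_x,e\rangle^2g(x)\,dx+\frac2{n(n-1)}\iint Q^2(x,y)g(x)g(y)\,dx\,dy.$$
The definition of $w_n$ shows that $J(g)/n^2\le u_nm_n$ and $\|e\|^2\le C(b^2+m_n)$. Put $\mu^2=\sqrt\alpha\,u_nm_n$, which is $o(\Delta_n^2)$ by Lemma 3.2. Lemma 2.1(b) now gives
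$$\mathbf{Var}\,Y'\le C\{\mu(b^2+m_n)+\mu^2\}=o(\Delta_n^2).\qquad\square$$

**Corollary 4.1.** *Assume (1.2), and let $F(x)\sim ax^\gamma$ as $x\to0$, where $a>0$.*

*(a) If $\gamma=1$, then $C_{0,n}\sim a\log n$ and*
$$\mathbf{MISE}\{\widetilde f_{\alpha_n}\}\sim\frac54\Big(\frac{a\log n}{2n\sqrt\pi}\Big)^{4/5}C_1^{1/5}.$$
*The ratio of $\|\widehat f_{\alpha_n}-f\|^2$ to this quantity tends to $1$ in probability.*

*(b) If $1/2<\gamma<1$, put $\delta=2-1/\gamma$. Then*
$$\frac{C_{0,n}}n\sim\frac{\gamma\,\Gamma(\delta)}{1-\gamma}\,a^{1/\gamma}n^{-\delta},$$
*so (4.5) has order $n^{-4\delta/5}$. For $\alpha\sim\kappa n^{2\delta/5}$ with $\kappa>0$,*
$$n^{4\delta/5}\|\widehat f_\alpha-f\|^2\ \to_d\ \frac{\sqrt\kappa\,a^{1/\gamma}}{2\sqrt\pi}\,Z_\gamma+\frac{C_1}{4\kappa^2},\qquad\text{where }\ \mathbf Ee^{-tZ_\gamma}=e^{-\Gamma(1-\gamma)t^\gamma}.$$

**Proof.** For (a), use (3.2) with $\Psi_n(F)\le nF^2$ on $(0,1/n)$ and $|\Psi_n(F)-F|\le1/n$ elsewhere. This gives $C_{0,n}=\int_{1/n}^\infty F(x)x^{-2}dx+O(1)\sim a\log n$.

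For (b), substitute $x=(an)^{-1/\gamma}y$ in (3.2). The function $F(x)/x^\gamma$ is bounded and $n\Psi_n(F)\le\min(nF,n^2F^2)$. Dominated convergence gives
$$n(an)^{-1/\gamma}C_{0,n}\to\int_0^\infty(y^\gamma-1+e^{-y^\gamma})\,y^{-2}dy=\frac{\gamma\,\Gamma(\delta)}{1-\gamma}.$$

Finally, $\mathbf P(1/X_1>y)\sim ay^{-\gamma}$. Hence $\widehat C_0/\log n\to a$ in probability if $\gamma=1$, and $(an)^{-1/\gamma}\sum_i1/X_i\to_dZ_\gamma$ if $\gamma<1$ (Feller, 1971, Sections VII.7 and XIII.6). Apply Theorems 4.1 and 4.2. □

**Remark 4.1.** We have $|\widehat f_\alpha(x)-\widetilde f_\alpha(x)|\le C\sqrt\alpha/(nx)$ and $\|\widehat f_\alpha-\widetilde f_\alpha\|_{L_1}\le2/n$. So the pointwise Mean Squared Error formula and the $L_1$-consistency proved by Mnatsakanov and Sarkisian (2012) carry over to $\widetilde f_\alpha$ under their assumptions.

## 5. Data-driven choice of $\alpha$ and minimax rates

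### 5.1. An oracle inequality

Even the order of $\alpha_n$ depends on the unknown $F$. We select $\alpha$ by the comparison method of Goldenshluger and Lepski (2011), with a random penalty. Fix $r$, and let the superscript $(k)$ refer to $\alpha=4^k$, $k\ge0$; thus $\widetilde f^{(k)}=\widetilde f_{4^k,r}$. Define
$$p_k=\{(12B^{(k)}+2^k)V\}^{1/2},\qquad A(k)=\sup_{l\ge k}\big(\|\widetilde f^{(l)}-\widetilde f^{(k)}\|-p_l\big)_+.$$
Let $\hat k$ be the smallest minimizer of $A(k)+p_k$, which exists because $p_k\to\infty$. Put $\check f=\widetilde f^{(\hat k)}$. For $r\ge2$ this estimator may take negative values; passing to its positive part does not increase the loss.

**Theorem 5.1.** *For every density $f\in L_2$ and all $n\ge4$,*
$$\mathbf{MISE}\{\check f\}\le C\inf_{\alpha\ge1}\Big\{\frac{C_{0,n}\sqrt\alpha}n+\sup_{\beta\ge\alpha}b_r^2(\beta)\Big\},$$
*where $C$ depends only on $r$.*

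To avoid assuming that $f$ is bounded, we adapt the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma 5.1.** *Let $\zeta_1,\dots,\zeta_N$ be independent, centered, bounded random elements of $L_2$. Put*
$$S=\sum_i\zeta_i,\qquad D=\sum_i\|\zeta_i\|^2,\qquad\mu^2=2\sum_{i\ne j}\mathbf E\langle\zeta_i,\zeta_j\rangle^2.$$
*Then $H=(\|S\|^2-3D)_+$ satisfies $\mathbf EH^3\le C\mu^3$.*

**Proof.** Let $S_j$ be the partial sums. Then $U_j=\|S_j\|^2-\sum_{i\le j}\|\zeta_i\|^2$ is a martingale with $\mathbf EU_N^2=\mu^2$. The variable $U_j'=\|S-S_j\|^2-\sum_{i>j}\|\zeta_i\|^2$ is independent of $\zeta_1,\dots,\zeta_j$ and has second moment at most $\mu^2$.

Fix $a>0$, and let $\tau$ be the first $j$ with $U_j>a$. If there is no such $j$, then $H\le a$. If $\tau=j$, then
$$\|S\|^2\le3\big(\|S_{j-1}\|^2+\|\zeta_j\|^2+\|S-S_j\|^2\big)\le3(D+a+U_j').$$
Chebyshev's and Doob's inequalities give
$$\mathbf P(H>6a)\le\sum_j\mathbf P(\tau=j)\,\mathbf P(U'_j>a)\le(\mu/a)^4.$$
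Integrating this tail bound proves the lemma. □

**Proof of Theorem 5.1.** *Step 1: conditioning.* Let $\sigma=X_{(2)}$, and write $\mathbf E_\sigma$ for expectation given $\sigma$. Given $\sigma$, the larger observations, taken in random order, form a sample $Z_1,\dots,Z_{n-2}$ from $f$ conditioned on $(\sigma,\infty)$. Put
$$\rho=\frac{n-2}{n\{1-F(\sigma)\}},\qquad g=\rho fI_{(\sigma,\infty)},\qquad W=\mathbf E_\sigma V=\frac1{n^2\sigma}+\frac1n\int\frac{g(x)}x\,dx.$$
Since $1-F(\sigma)$ has the Beta$(n-1,2)$ law, $\mathbf E(\rho-1)^2=2/\{n(n-3)\}$. Also
$$\mathbf P(\sigma>x)\le\{1+nF(x)\}e^{-3nF(x)/4}\le2e^{-nF(x)/4}.$$
Hence
$$\mathbf E\|g-f\|^2\le2m_n.\tag{5.1}$$

Given $\sigma$, the variable $n^2\sigma V=1+\sum_i\sigma/Z_i\ge1$ is a sum of independent $[0,1]$-valued variables, and its mean is $\nu=n^2\sigma W$. By Chernoff's bound it is below $\nu/2$ with probability at most $e^{-\nu/8}$. So $\mathbf E_\sigma(n^2\sigma V)^{-9}\le(2/\nu)^9+e^{-\nu/8}$, and
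$$\mathbf E_\sigma V^{-9}\le CW^{-9}.\tag{5.2}$$

*Step 2: a reference level.* Fix an integer $k_0\ge0$ and let $d=\sup_{l\ge k_0}\|T^{(l)}g-g\|$. Let $k\ge k_0$ be the smallest integer with $2^kW\ge d^2$. It depends only on $\sigma$, and $2^kW\le2^{k_0}W+2d^2$.

Write one factor of $g^2$ as $T^{(k)}g+(g-T^{(k)}g)$. Lemma 2.1(a) and the Cauchy–Schwarz inequality give
$$J(g)\le C2^k\Big(\int\frac{g(x)}x\,dx\Big)^2+d\,\{J(g)/\sigma\}^{1/2}.$$
Since $J(g)<\infty$ and $1/\sigma\le n^2W$, it follows that
$$J(g)/n^2\le C2^kW^2.\tag{5.3}$$

*Step 3: the stochastic error.* At level $l\ge k$,
$$\widetilde f^{(l)}-T^{(l)}g=\frac1nK^{(l)}_\sigma+\sum_{i=1}^{n-2}\zeta_i,\qquad\zeta_i=\frac1nK^{(l)}_{Z_i}-\frac{T^{(l)}g}{n-2}.$$
Apply Lemma 5.1 given $\sigma$, and denote its quantities by $D_l,H_l,\mu_l$. Let $N_l=\|\widetilde f^{(l)}-T^{(l)}g\|$. Since $D_l\le2B^{(l)}n^{-2}\sum_i1/Z_i+C\|g\|^2/n$,
$$N_l^2\le\frac{2B^{(l)}}{n^2\sigma}+6D_l+2H_l\le p_l^2+(2H_l-2^lV)+\frac{C\|g\|^2}n.\tag{5.4}$$
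Centering does not increase second moments, so Lemma 2.1(b) and (5.3) give
$$\mu_l^2\le\frac2{n^2}\iint\{Q^{(l)}(x,y)\}^2g(x)g(y)\,dx\,dy\le C2^{l+k}W^2.$$
Use $(y-a)_+\le y^{5/2}a^{-3/2}$, Hölder's inequality, Lemma 5.1 and (5.2) to obtain
$$\mathbf E_\sigma(2H_l-2^lV)_+\le C2^{-3l/2}(\mathbf E_\sigma H_l^3)^{5/6}(\mathbf E_\sigma V^{-9})^{1/6}\le C2^kW\,2^{-(l-k)/4}.$$
Summing over $l\ge k$ and using (5.4), we see that $\Xi=\sup_{l\ge k}(N_l-p_l)_+$ satisfies
$$\mathbf E_\sigma\Xi^2\le C(2^kW+\|g\|^2/n).$$

*Step 4: selection.* Whichever of $k,\hat k$ is larger,
$$\|\check f-\widetilde f^{(k)}\|\le A(k)+p_k+A(\hat k)+p_{\hat k}\le2\{A(k)+p_k\}.$$
The triangle inequality gives $A(k)\le2d+p_k+2\Xi$ and $\|\widetilde f^{(k)}-g\|\le d+p_k+\Xi$. Thus $\|\check f-g\|\le5(d+p_k+\Xi)$, and
$$\mathbf E_\sigma\|\check f-g\|^2\le C\big(2^{k_0}W+d^2+\|g\|^2/n\big).$$
Now $d\le\sup_{l\ge k_0}b_r(4^l)+C\|g-f\|$ and $\|f\|^2/n\le m_n$. Taking expectations and using (2.1) and (5.1),
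$$\mathbf{MISE}\{\check f\}\le C\Big\{\frac{2^{k_0}C_{0,n}}n+\sup_{l\ge k_0}b_r^2(4^l)+m_n\Big\}.$$
By (3.3) and (3.4) with $\beta=4^{k_0}$, the first two terms absorb $m_n$. Given $\alpha\ge1$, choose $k_0$ with $\alpha\le4^{k_0}<4\alpha$. □

**Corollary 5.1.** *For every density $f\in L_2$, $\mathbf{MISE}\{\check f\}\to0$. If (1.2) holds and $r\ge2$, then*
$$\mathbf{MISE}\{\check f\}=o\big((C_{0,n}/n)^{4/5}\big),$$
*which is $o(n^{-4/5})$ if in addition $C_0<\infty$.*

**Proof.** The first claim follows from $u_n\to0$ and $b_r(\alpha)\to0$. For the second, Lemma 3.1 gives $b_r(\alpha)=o(1/\alpha)$. Take $\alpha=\varepsilon u_n^{-2/5}$ in Theorem 5.1, and let $n\to\infty$ and then $\varepsilon\to0$. □

### 5.2. Minimax rates

The gain in Corollary 5.1 concerns a fixed $f$, as is usual for higher order kernels. It cannot be made uniform. For a cdf $G$ on $\mathbb R_+$, let $\mathcal F_s(\Lambda,G)$ be the class of densities with $|f|_s\le\Lambda$ and $F\le G$.

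**Theorem 5.2.** *Let $0<s\le2r$, $\Lambda>0$ and $u_1(G)=\int\{G(x)/x\}^2dx<\infty$. Put $v_n=\Lambda^{2/(2s+1)}u_n(G)^{2s/(2s+1)}$. Then for all $n\ge4$,*
$$c\min\Big\{1,\frac{\Lambda^2}{u_1(G)}\Big\}v_n\le\inf_{f_n}\sup_{\mathcal F_s(\Lambda,G)}\mathbf{MISE}\{f_n\}\le\sup_{\mathcal F_s(\Lambda,G)}\mathbf{MISE}\{\check f\}\le C\{v_n+u_n(G)\},$$
*where the infimum is over all estimators. In particular, the minimax risk has order $v_n$ as $n\to\infty$. For $s\le2$, the last bound also holds for $\widetilde f_\alpha$ with $\alpha=\max[1,\{\Lambda^2/u_n(G)\}^{2/(2s+1)}]$.*

**Proof.** On the class, $C_{0,n}/n\le u_n(G)$. The upper bounds follow by inserting the stated $\alpha$ and Lemma 3.1(a) into Theorem 5.1 and (4.3). We turn to the lower bound.

*Step 1: dyadic masses.* For $j\in\mathbb Z$ let $a_j=G(2^j)-G(2^{j-1})$. Since $a_j\le G$ on $[2^j,2^{j+1}]$,
$$\sum_j2^{-j}\psi_n(a_j)\le2u_n(G),\qquad\sum_j2^{-j}a_j^2\le2u_1(G).\tag{5.5}$$
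The function $\sqrt{\psi_n}$ is countably subadditive, because $\sqrt{\psi_n(a)}/a$ is nonincreasing. Also $G(2^j)=\sum_{i\ge0}a_{j-i}$. Minkowski's inequality therefore gives
$$u_n(G)\le\sum_j2^{-j}\psi_n(G(2^j))\le(1-2^{-1/2})^{-2}\sum_j2^{-j}\psi_n(a_j).$$
Choose a finite set $\mathcal J$ of indices with $a_j>0$ such that $\sum_{\mathcal J}2^{-j}\psi_n(a_j)\ge u_n(G)/24$.

*Step 2: a family of densities.* Fix a smooth density $\phi$ with compact support in $(1,2)$ and $\phi\ge1$ on $[5/4,7/4]$. Let $\phi_j(x)=2^{-j}\phi(2^{-j}x)$, and put
$$M=\big\lceil\{\Lambda^2/u_n(G)\}^{1/(2s+1)}\big\rceil,\qquad M_j=\min(M,\lceil na_j\rceil),\qquad\delta_j=\{\psi_n(a_j)/M_j\}^{1/2}.$$
Split $2^j[5/4,7/4]$ into $M$ equal intervals. Let $\phi_{ji}$ be the density obtained by mapping $\phi$ affinely from $(1,2)$ to the $i$th interval, so that $\|\phi_{ji}\|^2=2^{1-j}M\|\phi\|^2$. For $\theta_{ji}\in\{0,1\}$, define
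$$h_\theta=\varepsilon\sum_{j\in\mathcal J}\Big(a_j\phi_j+\delta_j\sum_{i=1}^{M_j}\theta_{ji}\phi_{ji}\Big),\qquad\varepsilon^2=c_*\min\{1,\Lambda^2/u_1(G)\}.$$
Here $c_*\le1/36$ is a small constant depending only on $s$. Since $M_j\delta_j\le2a_j$, the mass of $h_\theta$ in $(2^j,2^{j+1})$ is at most $a_j/2$. Thus $\int_0^xh_\theta\le G(x)/2$ for all $x$.

For an integer $k\ge0$, disjointness of the supports and (5.5) give
$$\Big|\sum_ja_j\phi_j\Big|_k^2\le Cu_1(G),\qquad\Big|\sum_{j,i}\delta_j\theta_{ji}\phi_{ji}\Big|_k^2\le CM^{2k+1}u_n(G).$$
We use this for $k=0$ and $k=\lceil s\rceil$. Hölder's inequality extends both bounds to $k=s$. Hence
$$|h_\theta|_s^2\le C\varepsilon^2\max\{\Lambda^2,u_1(G)\}\le\Lambda^2/4$$
if $c_*$ is small.

The remaining mass is placed far to the right. Let $p$ be the density of $x_0\max(U,1)U'$, where $U$ has cdf $(2G-1)_+$ and $U'$ is independent of $U$ with density $\phi$. Minkowski's inequality gives $|p|_s\le x_0^{-1/2}|\phi|_s$. Choose $x_0\ge1$ beyond the supports of all $h_\theta$, and so large that $G(x_0)\ge1/2$ and $|p|_s\le\Lambda/2$. Set
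$$f_\theta=h_\theta+\Big(1-\int h_\theta\Big)p.$$
The cdf of $f_\theta$ is at most $G/2$ below $x_0$, and at most $\frac12+\frac12(2G-1)=G$ from $x_0$ on. So $f_\theta\in\mathcal F_s(\Lambda,G)$.

*Step 3: testing.* Let $\theta$ and $\theta'$ differ only at $(j,i)$. On the support of $\phi_{ji}$ both densities are at least $\varepsilon a_j2^{-j}$. The coefficients of $p$ are at least $1/2$. Therefore
$$\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\le\varepsilon\min\{\delta_j,\ CM\delta_j^2/a_j\}+\varepsilon^2\delta_j^2\le C\varepsilon/n.$$
For the last inequality, note that $\delta_j\le1/n$ if $\lceil na_j\rceil\le M$, that $\delta_j^2\le a_j/(nM)$ otherwise, and that always $\delta_j^2\le1/n$. For small $c_*$, the two laws of the sample are thus within total variation distance $1/2$.

We now use Assouad's argument (Tsybakov, 2009, Section 2.7). Given an estimator, decide each $\theta_{ji}$ by the nearer alternative in $L_2$ on the support of $\phi_{ji}$. Under the uniform prior on $\theta$, each decision is wrong with probability at least $1/4$. A wrong decision costs at least $\varepsilon^2\delta_j^2\|\phi_{ji}\|^2/4$ on that support. The supports are disjoint, so the maximal risk is at least
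$$\frac{\varepsilon^2}{16}\sum_{j\in\mathcal J}\sum_{i=1}^{M_j}\delta_j^2\|\phi_{ji}\|^2\ge c\,\varepsilon^2Mu_n(G)\ge c\,\varepsilon^2v_n.\qquad\square$$

**Remark 5.1.** For a density satisfying (1.2), take $s=2$, $\Lambda^2=C_1$ and $G=F$. By (3.3), the rate in (4.5) is minimax on $\mathcal F_2(\sqrt{C_1},F)$. In particular, no estimator removes the logarithm in Corollary 4.1(a) uniformly on this class. This is compatible with the rate $n^{-4/5}$ for gamma kernels, which is obtained under stronger smoothness at the origin than (1.2).

## References

Birgé, L., 2014. Model selection for density estimation with $L_2$-loss. Probab. Theory Related Fields 158, 533–574.

Brenner Miguel, S., Comte, F., Johannes, J., 2021. Spectral cut-off regularisation for density estimation under multiplicative measurement errors. Electron. J. Stat. 15, 3551–3573.

Chen, S.X., 2000. Probability density function estimation using gamma kernels. Ann. Inst. Statist. Math. 52, 471–480.

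Feller, W., 1971. An Introduction to Probability Theory and Its Applications, vol. II, second ed. Wiley, New York.

Geenens, G., 2021. Mellin–Meijer kernel density estimation on $\mathbb R^+$. Ann. Inst. Statist. Math. 73, 953–977.

Goldenshluger, A., Lepski, O., 2011. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Statist. 39, 1608–1632.

Goldenshluger, A., Lepski, O., 2014. On adaptive minimax density estimation on $\mathbb R^d$. Probab. Theory Related Fields 159, 479–543.

Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. J. Multivariate Anal. 14, 1–16.

Hoffmann-Jørgensen, J., 1974. Sums of independent Banach space valued random variables. Studia Math. 52, 159–186.

Kakizawa, Y., Igarashi, G., 2017. Inverse gamma kernel density estimation for nonnegative data. J. Korean Statist. Soc. 46, 194–207.

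Mnatsakanov, R., Sarkisian, K., 2012. Varying kernel density estimation on $\mathbb R_+$. Statist. Probab. Lett. 82, 1337–1345.

Mori, T., 1976. The strong law of large numbers when extreme terms are excluded from sums. Z. Wahrsch. Verw. Gebiete 36, 189–194.

Ouimet, F., 2026. Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Stuetzle, W., Mittal, Y., 1979. Some comments on the asymptotic behavior of robust smoothers. In: Smoothing Techniques for Curve Estimation. Lecture Notes in Math. 757. Springer, Berlin, pp. 191–195.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.
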